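# PRIMAL ATTAINMENT FOR ENTROPY-LIKE MINIMIZATION PROBLEMS WITH MOMENTS AND OVERLAPPING MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly convex integral functional is minimized over $L_1$ of a product probability space, subject to finitely many moment constraints and to prescribed marginals, which may overlap. For moments alone, on an interval, Borwein and Lewis gave a growth condition on the integrand $\phi$ under which the minimum is attained and can be recovered from the dual problem. Their theorem is extended here to every decomposable family of marginals. Under primal and dual constraint qualifications and Hölder regularity of the moment and cost functions, it suffices that $d=\lim\phi(x)/x$ be infinite or that $\int^\infty(d-\phi')^\gamma=\infty$. The exponent $\gamma$ is explicit, and weights dimensions by their depths in a junction tree. The condition is optimal over this regularity class when there are no marginals, and in the $C^{1,1}$ case when consecutive separators of the tree are incomparable. For a nondecomposable family on a cube no exponent suffices, although some integrand of linear growth still does.

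**Key words.** convex programming, duality, entropy, moment problem, marginal problem, decomposable model

**AMS subject classifications.** primary 90C25, 49N15; secondary 94A17, 05C65

## 1. Introduction.

Estimating a density from some of its moments and marginals leads to problems of the form

$$
\text{(EP)}\qquad
\begin{aligned}
\inf\quad & I(x):=\int_T\big(\phi(x)+a_0x\big)\,d\mu\\
\text{subject to}\quad & \int_T a_qx\,d\mu=b_q,\quad q=1,\dots,n,\\
& M_ex=b_e,\quad e\in\mathcal E,\qquad x\in L_1(T).
\end{aligned}
$$

The space $(T,\mu)$ is a product of probability spaces $T_0,\dots,T_N$, the $a_q$ are bounded and measurable, and $\phi$ is strictly convex and equals $+\infty$ on the negative axis. The family $\mathcal E=\{e_1,\dots,e_k\}$ covers the set of *sites* $\{1,\dots,N\}$, and no member contains another. We write $t_e=(t_i)_{i\in e}$, and $M_ex$ is the integral of $x$ over all other variables. The variable $t_0$ occurs in no marginal, so $N=k=0$ is the usual moment problem. Overlapping marginals are the constraints of hierarchical models in statistics.

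Let $V$ consist of the functions $\sum_{q=1}^n\lambda_qa_q+\sum_e u_e(t_e)$ with bounded measurable $u_e$. If $\hat x$ is feasible, then $x$ is feasible exactly when $x-\hat x$ annihilates $V$. The dual problem is

$$
\text{(DEP)}\qquad \sup_{v\in V}\ J(v):=\int_T v\hat x\,d\mu-\int_T\phi^*(v-a_0)\,d\mu ,
$$

and formal differentiation at a dual optimum $\bar v$ suggests the primal solution

$$\bar x=(\phi^*)'(\bar v-a_0).\tag{1.1}$$

Put $d=\lim_{x\to\infty}\phi(x)/x$. For $k=0$ and $a_0=0$, and under constraint qualifications, [Borwein and Lewis, Thm. 4.8, 1991] justifies (1.1) when $\operatorname{ess\,sup}\bar v<d$. Theorem 5.5 of that paper shows that this gap condition is automatic for Lipschitz moment functions on an interval, provided $d=\infty$ or $\lim_{y\uparrow d}(d-y)(\phi^*)'(y)>0$.

When $d<\infty$, minimizing sequences can develop a singular part. For finitely many constraints this is studied in [Borwein and Lewis, 1993] and [Karlsson, Lindquist, and Ringh, 2016]. In particular, Burg's estimate from trigonometric moments is known to exist in two dimensions and can fail to exist in three. In [Csiszár and Matúš, 2012] attainment is characterized by the feasibility of the candidate (1.1), suitably extended. For infinitely many constraints, see [Borwein, 1993] and [Léonard, 2008]. The closest results on marginals treat two disjoint ones. A condition excluding a singular part for Lipschitz costs is given in [Terjék and González-Sánchez, 2022], and [Nicaise, Bermudez, and Perlaza, 2026] derives (1.1) from the analogue of the gap condition.

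We ask which families $\mathcal E$ admit an a priori criterion like that of Borwein and Lewis. Our main result, Theorem 4.5, treats all decomposable families. For qualified problems with Hölder regular $a_q$ and $d<\infty$, it shows that the solution exists and has the form (1.1), with measurable $u_e$, whenever

$$\int^\infty\big(d-\phi'(x)\big)^\gamma\,dx=\infty.\tag{1.2}$$

The exponent $\gamma$ is given in (4.2). The gap condition itself may fail. Theorem 4.6 shows that (1.2) cannot be weakened when $k=0$, nor for $C^{1,1}$ functions and a class of families that includes chains. On a cube, no $\gamma$ works for a nondecomposable family (Theorem 3.5), but a suitable integrand with $d<\infty$ works for all families and all Hölder $a_q$ (Theorem 5.5).

For $k=0$ the sufficiency of (1.2) only refines a familiar argument. The main new step is a volume estimate along a junction tree (Lemma 4.4). It draws on the change of variables of [Minty, 1962] and on the block approximation of [Carlier, Duval, Peyré, and Schmitzer, 2017]. Such devices give convergence rates for regularized transport in [Carlier, Pegon, and Tamanini, 2022], [Eckstein and Nutz, 2022], and [Nenna and Pegon, 2023]. The role of decomposability in marginal problems goes back to [Vorob'ev, 1962].

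Section 2 isolates the singular part, §3 shows how it arises, and §4 excludes it. Section 5 treats particular constraints and integrands.

## 2. Duality.

Throughout, $\phi$ is closed and is strictly convex on its domain, a nondegenerate subinterval of $[0,\infty)$. Its right derivative is $\phi'$. The conjugate $\phi^*$ is nondecreasing, is continuously differentiable on $(-\infty,d)$, equals $+\infty$ beyond $d$, and has no subgradient at $d$ [Borwein and Lewis, §§4–5, 1991]. On $\operatorname{int}\operatorname{dom}\phi$ we have $(\phi^*)'(\phi'(x))=x$. If $d<\infty$, then $\operatorname{dom}\phi$ is a half-line and $\phi'$ increases strictly to $d$.

We use two qualifications.

**(CQ)** Some feasible $\hat x$ has $I(\hat x)<\infty$ and $\hat x(t)\in\operatorname{int}\operatorname{dom}\phi$ a.e.

**(DQ)** Some $v\in V$ has $\operatorname{ess\,sup}(v-a_0)<d$.

The quasi-relative interior condition of Borwein and Lewis implies (CQ). Indeed, if $\hat x$ equals an endpoint of $\operatorname{dom}\phi$ on a nonnull set $E$, then $\int_E(x-\hat x)$ has constant sign on $\operatorname{dom}I$ without vanishing identically. Condition (DQ) is their condition (5.6). It holds whenever $1\in V$, and so whenever $k\ge1$.

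Let $W$ be the space of sums $\sum_eu_e(t_e)$ with real measurable $u_e$.

**LEMMA 2.1.** *If $v_\nu\in V$ converge a.e. to a finite limit, then along a subsequence*
$$v_\nu=\sum_q\lambda_{q,\nu}a_q+\sum_eu_{e,\nu}(t_e)\quad\text{a.e.},$$
*where each $\lambda_{q,\nu}$ converges and each $u_{e,\nu}$ converges a.e. to a finite limit.*

*Proof.* Suppose first that $w_\nu\in W$ converge a.e. For $z\in T$, let $R_S$ replace the variables outside $S$ by those of $z$. Then $R_SR_{S'}=R_{S\cap S'}$, and $\prod_e(\mathrm{Id}-R_e)$ annihilates $W$. Hence $w_\nu$ is a fixed linear combination of functions $R_Sw_\nu$, each $S$ lying in a member of $\mathcal E$. By Fubini's theorem we can choose $z$ so that all of these converge a.e. This gives convergent components, and shows that $W$ is closed under a.e. convergence.

In general, use only a maximal subset of $a_1,\dots,a_n$ that is linearly independent modulo $W$. If the coefficient vectors were unbounded, dividing by their norms and passing to a limit would put a nontrivial combination of these functions in $W$. So a subsequence of them converges, and the first part applies to the remainder. □

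We regard elements of $L_\infty^*$ also as finitely additive measures vanishing on null sets.

**THEOREM 2.2.** *Assume* (CQ) *and* (DQ). *There exist $\bar x\in L_1$, $0\le\sigma\in L_\infty^*$, and a maximizing sequence $v_\nu$ for* (DEP), *represented as in Lemma 2.1 and with a.e. limit $\bar v$, such that:*

(a) *$\bar v-a_0<d$ a.e., and* (1.1) *holds;*

(b) *$\sigma(v)=\int v(\hat x-\bar x)\,d\mu$ for all $v\in V$;*

(c) *if $d=\infty$ then $\sigma=0$, while if $d<\infty$ then $G_\nu:=d+a_0-v_\nu\ge0$ a.e. and $\sigma(G_\nu)\to0$;*

(d) *if $\sigma=0$, then $\bar x$ is the unique solution of* (EP), *and the primal and dual values agree.*

*If* (DEP) *has optimal solutions, $\bar v$ may be taken to be any one of them.*

*Proof.* The convex functional $K(v)=\int\phi^*(v-a_0)$ on $L_\infty$ is continuous at a point of $V$, by (DQ). Also $J\le I(\hat x)$. By Fenchel's duality theorem [Rockafellar, 1974], $\sup J=K^*(\ell)$ for some $\ell\in L_\infty^*$ that agrees with $\hat x$ on $V$. Split $\ell=\bar x+\sigma$ into its $L_1$ and singular parts. This gives (b), and [Rockafellar, Thm. 1, 1971] states that
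$$K^*(\ell)=I(\bar x)+\sup\{\sigma(v)\mid K(v)<\infty\}.$$
This is finite. If $d=\infty$, it follows that $\sigma=0$. Otherwise $\sigma\ge0$ and the supremum is $\sigma(d+a_0)$.

Put $\Delta(x,y)=\phi(x)+\phi^*(y)-xy\ge0$. For $v\in V$ with $J(v)$ finite, (b) gives
$$\sup J-J(v)=\int\Delta(\bar x,v-a_0)\,d\mu+\sigma(d+a_0-v).\tag{2.3}$$
Both terms are nonnegative, and the second is omitted if $d=\infty$. Thus (c) holds for any maximizing sequence with finite values.

Take such a sequence, and let $y_\nu=v_\nu-a_0$. By (CQ) there is a measurable $0<\rho\le1$ with $\hat x\pm\rho\in\operatorname{dom}\phi$. With $R=\max_\pm|\phi(\hat x\pm\rho)-\phi(\hat x)|$, Fenchel's inequality at $\hat x\pm\rho$ gives
$$\rho|y_\nu|\le\Delta(\hat x,y_\nu)+R.$$
The integrals $\int\Delta(\hat x,y_\nu)=I(\hat x)-J(v_\nu)$ are bounded, so $(y_\nu)$ is bounded in $L_1(\rho(1+R)^{-1}\mu)$. By [Komlós, 1967], the Cesàro means of a subsequence converge a.e. to a finite limit. The corresponding means of the $v_\nu$ are still maximizing, by concavity. Rename them $v_\nu$ and apply Lemma 2.1. If a dual optimum is given, use the constant sequence instead.

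By (2.3) and Fatou's lemma, $\Delta(\bar x,\bar v-a_0)=0$ a.e. Thus $\bar x\in\partial\phi^*(\bar v-a_0)$ a.e., which is (a). If $\sigma=0$, then $\bar x$ is feasible and $I(\bar x)=\sup J$. Weak duality and strict convexity give (d). □

When $d<\infty$ we write $\bar G=d+a_0-\bar v$. If $\bar v$ is dual optimal and $\operatorname{ess\,inf}\bar G>0$, then (c) forces $\sigma=0$. This recovers [Borwein and Lewis, Thm. 4.8, 1991]. To go further we replace $\sigma$ by a density.

**LEMMA 2.4.** *Suppose $\sigma\ne0$ in Theorem 2.2. There is $\beta>0$ such that, whenever $\sigma(Z)\ge\frac34\sigma(T)$, some $0\le f\in L_1$ vanishes off $Z$ and satisfies $\int f\ge\beta$ and $M_ef\le1$ for all $e\in\mathcal E$.*

*Proof.* If $k=0$, take $f=1_Z/\mu(Z)$. Otherwise put $\beta_0=\sigma(T)$. By (b), the $e$-marginal of $\sigma$ has the integrable density $\sigma_e=M_e(\hat x-\bar x)$. Choose $B>0$ with $\sum_e\int_{\{\sigma_e>B\}}\sigma_e\le\beta_0/4$. The restriction $\sigma'$ of $\sigma$ to $Z'=Z\cap\bigcap_e\{\sigma_e\le B\}$ has mass at least $\beta_0/2$, and its marginals have densities $\sigma'_e\le B$.

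The vector $(\sigma'_e)_e$ lies in the $L_1$-closure of the convex cone
$$\{(M_eg)_e\mid 0\le g\in L_1,\ g=0\text{ off }Z'\}.$$
Otherwise separation would give bounded $u_e$ with $\sum u_e\le0$ a.e. on $Z'$ and $\sigma'(\sum u_e)>0$, which is impossible.

Choose such a $g$ with $\sum_e\|M_eg-\sigma'_e\|_1\le\beta_0/12$. On $\{M_eg>2B\}$ we have $M_eg\le2|M_eg-\sigma_e'|$. Setting $g=0$ on all these sets therefore removes mass at most $\beta_0/6$ and leaves at least $\beta_0/4$. Now divide by $2B$. □

## 3. Examples.

Once marginals are present, the gap condition can fail even though a solution exists.

*Example* 3.1. Take $\phi=-\log$, $T=[0,1]^2$, $\mathcal E=\{\{1\},\{2\}\}$, $n=0$, and $a_0=0$. The function $\hat x=1/(\sqrt{t_1}+\sqrt{t_2})$ has bounded marginals. It is optimal for them, because $\phi'(\hat x)\in V$. However, $\operatorname{ess\,sup}\phi'(\hat x)=0=d$.

All our examples of nonattainment rest on the next lemma.

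**LEMMA 3.2.** *Suppose $a_0=0$, $1\in V$, $d<\infty$, and* (1.2) *fails for some $\gamma>0$. Suppose $0\le H\in V$ satisfies $\mu\{H\le\eta\}=O(\eta^\gamma)$ as $\eta\downarrow0$. Suppose also that there are bounded probability densities $f_\nu$ such that $\int Hf_\nu\to0$ and $M_ef_\nu$ converges in $L_\infty$ for each $e\in\mathcal E$. Then* (EP) *has no solution for some data satisfying* (CQ).

*Proof.* Let $P_0=\mathrm{Id}-\prod_e(\mathrm{Id}-M_e)$, an orthogonal projection in $L_2$. Let $P_1$ be the orthogonal projection onto the span of the bounded functions $a_q-P_0a_q$. Then $P=P_0+P_1$ is self-adjoint and fixes $V$, so $f_\nu-Pf_\nu$ annihilates $V$.

The sequence $P_0f_\nu$ converges in $L_\infty$, and $P_1f_\nu$ is bounded in a finite-dimensional subspace of $L_\infty$. Passing to a subsequence, $Pf_\nu\to g$ in $L_\infty$, where $\int g=1$ and $\int Hg=0$.

Fix $x_*\in\operatorname{int}\operatorname{dom}\phi$, and note that $\phi$ is Lipschitz on $[x_*,\infty)$. Choose $\varepsilon>0$ so small that $x^0:=(\phi^*)'(d-\varepsilon H)\ge x_*+1$. For large $x$,
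$$\mu\{x^0>x\}\le\mu\{\varepsilon H\le d-\phi'(x)\}\le C(d-\phi'(x))^\gamma,$$
so $x^0\in L_1$. Take $0<\delta\le1/\|g\|_\infty$. The data generated by $\hat x=x^0+\delta g$ satisfy (CQ).

The functions $x_\nu=x^0+\delta(g-Pf_\nu)+\delta f_\nu$ are feasible. Since $\phi'\le d$,
$$I(x_\nu)\le I\big(x^0+\delta(g-Pf_\nu)\big)+d\delta\to I(x^0)+d\delta.$$
Every feasible $x$ differs from $x^0$, because its integral is larger. Strict convexity therefore gives
$$I(x)>I(x^0)+\int(d-\varepsilon H)(x-x^0)\,d\mu=I(x^0)+d\delta.\qquad□$$

Let $T_1,\dots,T_N$ be cubes centered at the origin, with normalized Lebesgue measure. Call a positive semidefinite quadratic form $Q$ in $(t_1,\dots,t_N)$ *admissible* if its kernel projects onto the whole $t_e$-coordinate space for each $e\in\mathcal E$. If $Q=\sum L_\ell^2$ with $L_\ell$ linear, this says that no nonzero functional in the span of the $L_\ell$ depends on a single $t_e$. A sum of admissible forms in disjoint sets of coordinates is admissible, and the ranks add.

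**LEMMA 3.3.** *If $Q$ is admissible of rank $\rho$, then $\mu\{Q\le\eta\}=O(\eta^{\rho/2})$, and densities $f_\nu$ as in Lemma 3.2 exist for $H=Q$.*

*Proof.* The first assertion is clear. Take a smooth probability density on $\ker Q$ supported near $0$. By admissibility, its image in each $t_e$-space has a continuous, compactly supported density. Convolving the measure on $\ker Q$ with a smooth, compactly supported approximate identity gives the $f_\nu$. □

**DEFINITION 3.4.** The family $\mathcal E$ is *decomposable* if it can be ordered so that each $j\ge2$ has a *parent* $j^-<j$ with
$$S_j:=e_j\cap(e_1\cup\dots\cup e_{j-1})\subset e_{j^-}.$$
The parents define a *junction tree* rooted at $1$. The sets $S_j$ are its *separators*, and $h_j$ denotes the distance from $j$ to the root. The empty family is decomposable.

The nodes containing a given site form a subtree, since each of them except the first has a parent containing that site. Note also that $S_j=e_j\cap e_{j^-}$.

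**THEOREM 3.5.** *Let $T=[0,1]^N$ with Lebesgue measure, $n=0$, and $a_0=0$. Suppose $\mathcal E$ is not decomposable, $d<\infty$, and* (1.2) *fails for some $\gamma>0$. Then* (EP) *has no solution for some marginals satisfying* (CQ).

*Proof.* Join two sites when they lie in a common member of $\mathcal E$. By [Beeri, Fagin, Maier, and Yannakakis, 1983], $\mathcal E$ is decomposable exactly when every clique of this graph lies in a member of $\mathcal E$ and there is no chordless cycle of length at least four.

If a clique $B$ lies in no member, take $Q=(\sum_{i\in B}t_i)^2$, which is admissible. If $1,\dots,r$ is a chordless cycle with $r\ge4$, take
$$Q=\cos(\pi/r)\sum_{i=1}^rt_i^2-\sum_{i=1}^{r-1}t_it_{i+1}+t_rt_1 .$$
In these $r$ variables the eigenvalues are $\cos(\pi/r)-\cos((2\nu+1)\pi/r)\ge0$, for $0\le\nu<r$. The kernel is spanned by $(\cos(\pi i/r))_i$ and $(\sin(\pi i/r))_i$, and projects onto any two coordinates. Each member of $\mathcal E$ meets the cycle in at most two sites, so $Q$ is admissible. (Such forms are familiar from matrix completion; see [Agler, Helton, McCullough, and Rodman, 1988].)

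In both cases $0\ne Q\in V$. Choose an integer $D\ge2\gamma$, and let $H$ be the sum of $D$ copies of $Q$ on $([-1,1]^D)^N$. Lemmas 3.2 and 3.3 give nonattainment on this space. A measure isomorphism between $[-1,1]^D$ and $[0,1]$, applied at each site, transfers the example to $T$. □

For decomposable families, one bilinear moment function can produce a form whose rank is a depth in the tree.

*Example* 3.6. Let $\mathcal E$ be decomposable, and suppose that
$$\text{neither of }S_j,\ S_{j^-}\text{ contains the other whenever }h_j\ge2.\tag{3.7}$$
Fix $j\ge2$, and let $1=j_0,\dots,j_h=j$ be the branch leading to it, so $h=h_j$. Put $B_\ell=S_{j_\ell}$ for $1\le\ell\le h$. Let $B_0$ consist of one site of $e_1\setminus B_1$, and $B_{h+1}$ of one site of $e_j\setminus B_h$. Then $B_\ell\cup B_{\ell+1}\subset e_{j_\ell}$ for $0\le\ell\le h$.

For each $\ell$, introduce a new real coordinate at every site of $B_\ell$, and let $\omega_\ell$ be the sum of these coordinates. Define
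$$Q=\sum_{\ell=1}^h(\omega_{\ell+1}-\omega_\ell-\omega_0)^2
=\sum_{\ell=1}^h(\omega_{\ell+1}-\omega_\ell)^2+h\omega_0^2+2\omega_0\omega_1-2\omega_0\omega_{h+1}.$$
Every term on the right except the last depends on a single $t_e$. We claim that $Q$ is admissible of rank $h$.

A nontrivial combination of the $h$ linear forms expands as $\sum_{\ell=0}^{h+1}\epsilon_\ell\omega_\ell$, where
$$\epsilon\ne0,\qquad \sum_{\ell\ge1}\epsilon_\ell=0,\qquad \epsilon_0+\sum_{\ell\ge1}\ell\epsilon_\ell=0.$$
So at least three $\epsilon_\ell$ are nonzero. If the combination depends only on $t_e$ (in particular, if it vanishes), then $B_\ell\subset e$ for three indices $\ell$.

Let $j_q$ be the node of the branch nearest to $e$. By the subtree property, $B_\ell\subset e$ implies $B_\ell\subset e_{j_q}$. For $\ell<q$ this gives $B_\ell\subset B_{\ell+1}$, and for $\ell>q+1$ it gives $B_\ell\subset B_{\ell-1}$. Both are excluded by (3.7) and the choice of $B_0$ and $B_{h+1}$. Only two indices remain, which proves the claim.

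## 4. Primal solutions.

In this section $\mathcal E$ is decomposable and a rooted junction tree is fixed. For $0<s\le1$, let $\mathrm{Lip}_s$ be the normed space of bounded $s$-Hölder functions. For $1<s\le2$, it is the space of bounded functions with bounded $(s-1)$-Hölder gradient.

**DEFINITION 4.1.** Let $T_0=[0,1]^l\times\mathbb T^{m_0}$ with Lebesgue measure, where $\mathbb T=\mathbb R/\mathbb Z$. Fix $0<s\le2$ and bounded measurable maps $\psi_j(t_{e_j})\in\mathbb R^{m_j}$, $2\le j\le k$. Any of these dimensions may be zero. A function $a$ on $T$ is *regular*, with bound $L$, if
$$a(t)=A\big(t_{e_1};\,t_0,\psi_2(t_{e_2}),\dots,\psi_k(t_{e_k})\big),$$
where $A$ is measurable and each $A(t_{e_1};\cdot)$ has norm at most $L$ in $\mathrm{Lip}_s(\mathbb R^l\times\mathbb T^{m_0}\times\mathbb R^{m_2+\dots+m_k})$. When $k=0$ the argument $t_{e_1}$ is absent. The associated exponent is
$$\gamma=\frac{l}{\min\{s,1\}}+\frac1s\Big(m_0+\sum_{j=2}^kh_jm_j\Big).\tag{4.2}$$

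If the $T_i$ are bounded Euclidean sets, every $\mathrm{Lip}_s$ function on the ambient space is regular, with $\psi_j=t_{e_j\setminus S_j}$. No assumption is made on the measures on $T_1,\dots,T_N$. In the next two lemmas, the constants $c,C>0$ depend only on $L$, $s$, the tree, the dimensions, and the bounds on the $\psi_j$.

For $j\ge2$, count $j$ among its own descendants. Let $D_j$ be the union of the sets $e_{j'}\setminus S_{j'}$, and $n_j$ the sum of the $m_{j'}$, over the descendants $j'$ of $j$. Then $\sum_jn_j=\sum_jh_jm_j$. By the subtree property, $e_{j'}\subset S_j\cup D_j$ for each descendant, while every other member of $\mathcal E$ misses $D_j$.

Write $t=(\tau,z,w)$, where $z=t_{S_j}$, $w=t_{D_j}$, and $\tau$ collects the remaining variables. Each $t_e$ is thus part of $(\tau,z)$ or part of $(z,w)$.

**LEMMA 4.3.** *Let $G=a+u$, where $a$ is regular with bound $L$ and $u\in W$. Let $j\ge2$ and $0<\eta\le1$. Then $T$ has a measurable partition into at most $C\eta^{-n_j/s}$ cells such that*
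$$G(\tau,z,w')+G(\tau',z,w)\le G(t)+G(t')+C\eta$$
*whenever $t=(\tau,z,w)$ and $t'=(\tau',z,w')$ lie in the same cell.*

*Proof.* The function $u$ contributes equally to both sides, so we may take $G=a$. Write $a(t)=A_{\tau,z}(\Psi(z,w))$, where $\Psi\in\mathbb R^{n_j}$ lists the $\psi_{j'}$ of the descendants of $j$.

Mollify $A_{\tau,z}$ at scale $r=\eta^{1/s}$ with an even, smooth, compactly supported kernel. For a suitable $C_1$ the result satisfies
$$|\tilde A_{\tau,z}-A_{\tau,z}|\le C_1\eta,\qquad |\nabla\tilde A_{\tau,z}|,\ \|\nabla^2\tilde A_{\tau,z}\|\le\Lambda:=C_1\eta/r^2 .$$
Set $g(t)=\nabla\tilde A_{\tau,z}(\Psi(z,w))$ and $\xi=2\Psi-g/\Lambda$. The measurable map $\xi$ takes values in a fixed ball. Partition that ball into at most $Cr^{-n_j}$ Borel sets of diameter at most $r$, and take their preimages as cells.

For $t,t'$ as in the statement, put $\zeta=\Psi(z,w')-\Psi(z,w)$. Then $g(t)-g(t')=\Lambda(\xi(t')-\xi(t)-2\zeta)$. Taylor's theorem gives
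$$
\begin{aligned}
a(\tau,z,w')+a(\tau',z,w)-a(t)-a(t')&\le4C_1\eta+(g(t)-g(t'))\cdot\zeta+\Lambda|\zeta|^2\\
&\le4C_1\eta+\Lambda\big(r|\zeta|-|\zeta|^2\big)\le5C_1\eta.\qquad□
\end{aligned}
$$

**LEMMA 4.4.** *Let $G$ be as in Lemma 4.3, with $G\ge0$ a.e., and let $0<\eta\le1$. Suppose $0\le f\in L_1$ vanishes off $\{G\le\eta\}$, has $M_ef\le1$ for all $e\in\mathcal E$, and has integral $\beta>0$. Then*
$$\mu\{G\le C\eta\}\ge c\,\beta^k\eta^\gamma .$$

*Proof.* Suppose $k\ge1$, and put $U_j=e_1\cup\dots\cup e_j$. We construct nonnegative functions $f_1=f,f_2,\dots,f_k$ such that

1. $M_ef_j\le1$ for all $e\in\mathcal E$;
2. $\int f_j\ge2^{1-j}\beta$;
3. $M_{U_j}f_j\le C\beta^{1-j}\eta^{-(n_2+\dots+n_j)/s}$;
4. $f_j=0$ a.e. off $\{G\le C\eta\}$.

The constant $C$ may increase with $j$. All four properties hold for $j=1$.

Given $f_{j-1}$, let $g_1,\dots,g_R$ be its restrictions to the cells of Lemma 4.3. With integrals taken against the factor measures, define
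$$p_\ell(\tau,z)=\int g_\ell\,dw,\qquad q_\ell(z,w)=\int g_\ell\,d\tau,\qquad r_\ell(z)=\iint g_\ell\,d\tau\,dw .$$
Let $\varepsilon=(2R)^{-1}\int f_{j-1}$, and set
$$f_j(\tau,z,w)=\sum_{\ell:\ r_\ell(z)\ge\varepsilon}\frac{p_\ell(\tau,z)\,q_\ell(z,w)}{r_\ell(z)} .$$

We have $\int f_j\,dw\le\int f_{j-1}\,dw$ and $\int f_j\,d\tau\le\int f_{j-1}\,d\tau$, which gives property 1. The omitted terms have total mass at most $R\varepsilon$, which gives property 2. Next,
$$f_j\le\varepsilon^{-1}\Big(\int f_{j-1}\,dw\Big)\Big(\int f_{j-1}\,d\tau\Big).$$
Now $U_{j-1}$ contains $S_j$ and misses $D_j$, while $U_j\setminus U_{j-1}=e_j\setminus S_j\subset D_j$. Integrating out the variables outside $U_j$ therefore yields
$$M_{U_j}f_j\le\varepsilon^{-1}(M_{U_{j-1}}f_{j-1})(M_{e_j}f_{j-1}).$$
Property 3 follows, because $\varepsilon^{-1}\le C\beta^{-1}\eta^{-n_j/s}$.

Finally, $f_j\mu$ is the image under $(\tau,w,z,\tau',w')\mapsto(\tau,z,w')$ of the absolutely continuous measure with density
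$$\sum_{\ell:\ r_\ell(z)\ge\varepsilon}g_\ell(\tau,z,w)\,g_\ell(\tau',z,w')/r_\ell(z).$$
Almost everywhere for this measure, $(\tau,z,w)$ and $(\tau',z,w')$ lie in one cell, $G\le C\eta$ at both, and $G(\tau',z,w)\ge0$. Lemma 4.3 gives property 4.

By properties 2 and 3, the set of $(t_1,\dots,t_N)$ where $M_{U_k}f_k>0$ has measure at least $c\beta^k\eta^{\sum_jh_jm_j/s}$. At almost every point of this set, $G$ is a continuous nonnegative function of $t_0$ whose minimum is at most $C\eta$.

Start from a minimizer, where the gradient in the periodic variables vanishes if $s>1$. Move the periodic variables by at most $\eta^{1/s}$, and then the other $l$ variables by at most $\eta^{1/\min\{s,1\}}$. This raises $G$ by at most $C\eta$, and sweeps out a subset of $T_0$ of measure at least $c\eta^{l/\min\{s,1\}+m_0/s}$. Fubini's theorem completes the proof. When $k=0$, only this last step is needed. □

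We can now prove the main result.

**THEOREM 4.5.** *Suppose $\mathcal E$ is decomposable, $a_0,\dots,a_n$ are regular, and* (CQ) *and* (DQ) *hold. Let $\gamma$ be given by* (4.2), *and let $\bar v$ be as in Theorem 2.2. Assume one of the following:*

(i) $d=\infty$;

(ii) *$d<\infty$ and $\liminf_{\eta\downarrow0}\eta^{-\gamma}\mu\{\bar v-a_0\ge d-\eta\}=0$;*

(iii) *$d<\infty$ and $\int^\infty(d-\phi'(x))^\gamma\,dx=\infty$.*

*Then* (EP) *and* (DEP) *have the same value, and* (EP) *has the unique solution*
$$\bar x=(\phi^*)'(\bar v-a_0),\qquad \bar v=\sum_{q=1}^n\bar\lambda_qa_q+\sum_{e\in\mathcal E}\bar u_e(t_e),$$
*where the $\bar u_e$ are real and measurable. In cases* (i) *and* (iii), *any optimal solution of* (DEP) *may be used for $\bar v$.*

*Proof.* By Theorem 2.2 it suffices to show that $\sigma=0$, and we may assume $d<\infty$. Suppose $\sigma\neq0$, and fix $0<\eta\le1$.

Since $\sigma(G_\nu)\to0$, we have $\sigma\{G_\nu\le\eta\}\ge\frac34\sigma(T)$ for large $\nu$. The coefficients $\lambda_{q,\nu}$ are bounded, so each $G_\nu$ is an element of $W$ plus a regular function whose bound is independent of $\nu$. Lemmas 2.4 and 4.4 give $\mu\{G_\nu\le C\eta\}\ge c\eta^\gamma$ for large $\nu$, with $c$ and $C$ independent of $\nu$ and $\eta$.

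As $G_\nu\to\bar G$ a.e., the same inequality holds for $\bar G$. Thus, for some $c'>0$,
$$\mu\{\bar G\le\eta\}\ge c'\eta^\gamma\quad\text{for all small }\eta>0 .$$
This contradicts (ii). Moreover, $\bar G\le d-\phi'(x)$ implies $\bar x\ge x$. So $\mu\{\bar x\ge x\}\ge c'(d-\phi'(x))^\gamma$ for all large $x$. Under (iii) this contradicts $\bar x\in L_1$. □

**THEOREM 4.6.** *Fix a rooted junction tree and the numbers $s,l,m_0,m_2,\dots,m_k$. Suppose either that $k=0$, or that $s=2$ and* (3.7) *holds. If $d<\infty$ and* (1.2) *fails for the exponent* (4.2), *then there are cubes $T_1,\dots,T_N$, maps $\psi_j$, two regular moment functions, and data satisfying* (CQ) *and* (DQ), *for which* (EP) *with $a_0=0$ has no solution.*

*Proof.* Since (1.2) fails, $\gamma>0$. For $t_0=(\zeta,\vartheta)\in[0,1]^l\times\mathbb T^{m_0}$, put
$$H_0=\sum_i\zeta_i^{\min\{s,1\}}+\sum_i|\sin\pi\vartheta_i|^s .$$
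For each $j\ge2$, take $m_j$ copies of the form in Example 3.6, each in new coordinates, and let $\psi_j$ list their variables $\omega_{h+1}$. The sum $Q$ of all these forms is admissible of rank $\sum_jh_jm_j$. If there are none, $Q=0$.

Let $a_1=1$ and $a_2=H_0-2\sum\omega_0\omega_{h+1}$, the sum running over all the forms. Each $\omega_0$ is a function of $t_{e_1}$, so $a_2$ is regular, after a smooth cutoff outside the relevant bounded set.

Now $H=H_0+Q$ lies in $V$, and $\mu\{H\le\eta\}=O(\eta^\gamma)$. Multiply the densities of Lemma 3.3 by the normalized indicators of $\{H_0\le1/\nu\}$, and apply Lemma 3.2. □

This sharpness concerns the class in Definition 4.1, whose factors may have more coordinates than the $\psi_j$ use. We do not determine the best exponent when (3.7) fails, or when $s<2$ and marginals are present.

Lemma 4.4 also gives attainment in smaller spaces.

**COROLLARY 4.7.** *Suppose $\mathcal E$ is decomposable with $k\ge2$, the $a_q$ are regular, the $b_e$ are bounded, and* (CQ) *holds. Suppose $d<\infty$ and $(\phi^*)'(d-\eta)\asymp\eta^{-\kappa}$ as $\eta\downarrow0$, where $\kappa>\gamma$. Then* (EP) *has a solution, and it lies in $L_p$ for*
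$$1\le p<1+\frac{\kappa-\gamma}{\kappa(k-1)} .$$

*Proof.* Here $d-\phi'(x)\asymp x^{-1/\kappa}$, so Theorem 4.5 applies. Let $F(\eta)=\int_{\{\bar G\le\eta\}}\bar x$. Applying Lemma 4.4 to a fixed multiple of $\bar x1_{\{\bar G\le\eta\}}$ gives $F(C\eta)\ge c\eta^{\gamma-\kappa}F(\eta)^k$ for small $\eta$.

Hence $F=O(\eta^\rho)$ implies $F=O(\eta^{(\rho+\kappa-\gamma)/k})$. Iterating from $\rho=0$ shows that $F=O(\eta^\rho)$ for every $\rho<(\kappa-\gamma)/(k-1)$. Finally, $\int\bar x^p\le C+C\sum_{\nu\ge0}2^{\nu\kappa(p-1)}F(2^{-\nu})<\infty$. □

## 5. Special cases.

We return first to the setting of Borwein and Lewis.

**COROLLARY 5.1.** *Let $T=[0,1]$, $k=0$, $a_0=0$, and $d<\infty$. Every problem* (EP) *with Lipschitz moment functions satisfying* (CQ) *and* (DQ) *has a solution if and only if $d\cdot x-\phi(x)\to\infty$ as $x\to\infty$. The solution is then given by* (1.1) *for any dual optimum $\bar v$.*

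*Proof.* Apply Theorems 4.5 and 4.6 with $l=s=\gamma=1$. □

The hypothesis of [Borwein and Lewis, Thm. 5.5, 1991] makes $x(d-\phi'(x))$ tend to a positive limit, possibly infinite, and so implies this condition. On a torus, (1.2) is necessary for each individual nondegenerate system.

**COROLLARY 5.2.** *Let $T=\mathbb T^m$ with $m\ge1$, $k=0$, $a_0=0$, $a_1=1$, and $d<\infty$. Suppose $a=(a_2,\dots,a_n)$ is a $C^{1,1}$ immersion. Then* (EP) *has a solution for all data satisfying* (CQ) *if and only if* (1.2) *holds with $\gamma=m/2$.*

*Proof.* Sufficiency follows from Theorem 4.5. Conversely, let $a^*$ be a point of $a(T)$ of largest norm. The function $H=2a^*\cdot(a^*-a)$ lies in $V$, has a zero, and satisfies $H\ge|a-a^*|^2$. Finitely many sets on which $a$ is bi-Lipschitz cover $T$, so $\mu\{H\le\eta\}=O(\eta^{m/2})$. Apply Lemma 3.2 with the normalized indicators of $\{H\le1/\nu\}$. □

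**COROLLARY 5.3.** *Let $T=[0,1]^N$, $n=0$, and $a_0=0$. For $\phi=-\log$, problem* (EP) *has a solution for all marginals satisfying* (CQ) *if and only if $\mathcal E$ is decomposable. In that case the same is true for every $\phi$.*

*Proof.* Use Theorem 3.5, and Theorem 4.5 with $\gamma=0$. □

A single additional moment changes this conclusion.

**COROLLARY 5.4.** *Let $T=[-1,1]^N$ with normalized Lebesgue measure, $N\ge3$, $a_0=0$, and $d<\infty$. Prescribe the marginals of $(t_j,t_{j+1})$ for $1\le j<N$, and the moment of $t_1t_N$. Then* (EP) *has a solution for all data satisfying* (CQ) *if and only if* (1.2) *holds with $\gamma=(N-2)/2$. For $\phi=-\log$ this means $N\le4$.*

*Proof.* Take $e_j=\{j,j+1\}$, $s=2$, $\psi_{N-1}=t_N$, and all other $m_j=0$. Since $h_{N-1}=N-2$, Theorem 4.5 gives sufficiency. The form of Example 3.6 is $\sum_{j=2}^{N-1}(t_{j+1}-t_j-t_1)^2$, which lies in $V$. Lemmas 3.2 and 3.3 give necessity. □

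Theorem 3.5 might suggest that nondecomposable families require $d=\infty$. They do not. We use the hypergraph removal lemma of Gowers and of Nagle, Rödl, Schacht, and Skokan, in the following form [Tao, 2006].

*Given $\mathcal E$ and $\varepsilon>0$, there is $\delta>0$ with this property. In any product of $N$ finite sets with uniform probability, if sets $E_e$ depend only on $t_e$ and $\bigcap_eE_e$ has measure less than $\delta$, then this intersection is covered by sets $R_e$, $e\in\mathcal E$, each depending only on $t_e$ and of measure at most $\varepsilon$.*

The lemma is usually stated for members of equal size. Padding with one-point factors gives the form above.

**THEOREM 5.5.** *There is an integrand $\phi$ with $d=0$ such that the conclusion of Theorem 4.5 holds under* (CQ) *for every nonempty family $\mathcal E$, whenever $T_0$ is a point, the other $T_i$ are unit cubes with Lebesgue measure, and the $a_q$ are Hölder continuous.*

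*Proof.* Call $E=\bigcap_eE_e$ a *box* if each $E_e$ is measurable and depends only on $t_e$. For $0<\beta\le1$, let $\delta_{\mathcal E}(\beta)$ be the infimum of $\mu(E)$ over boxes, in cubes of all dimensions, such that $\int_Ef\ge\beta$ for some $f\ge0$ with all $M_ef\le1$. This function is nondecreasing.

It is also positive. Take $\delta$ from the removal lemma for $\varepsilon=\beta/(4k)$, and suppose such a box has $\mu(E)<\delta$. Approximate the $E_e$ by unions of dyadic cubes of one size, keeping $\mu(E)<\delta$ and $\int_Ef>\beta/2$. The lemma then gives $\int_Ef\le\sum_e\mu(R_e)\le\beta/4$, a contradiction.

There are countably many families $\mathcal E$. A diagonal choice therefore gives a continuous decreasing bijection $\theta$ of $(0,\infty)$ such that
$$\theta(1/r)\,\delta_{\mathcal E}(2^{-r})\to\infty\quad\text{as the integer }r\to\infty,\text{ for every }\mathcal E.$$
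Let $\phi$ be closed, with $\phi'=-\theta^{-1}$ on $(0,\infty)$. Then $d=0$ and $\bar x=\theta(\bar G)$ in Theorem 2.2.

Suppose $\sigma\ne0$. Its marginals have densities and the $u_{e,\nu}$ converge a.e. Hence, for some $B$, the set $Y=\{\sup_{e,\nu}|u_{e,\nu}|\le B\}$ has $\sigma(Y)\ge\frac78\sigma(T)$. For fixed $0<\eta\le1$ and large $\nu$, apply Lemma 2.4 to $Z=Y\cap\{G_\nu\le\eta\}$ to obtain $f$.

Let $s\le1$ be a common Hölder exponent of the $a_q$. Cut the range $[-B,B]$ of each $u_{e,\nu}$ into intervals of length at most $\eta$, and each $T_i$ into cubes of side at most $\eta^{1/s}$. This covers $Z$ by at most $C\eta^{-K}$ boxes, on each of which $G_\nu$ oscillates by at most $C\eta$. The constants do not depend on $\nu$ or $\eta$.

One box has $f$-mass at least $c\eta^K$. Hence $\mu\{G_\nu\le C\eta\}\ge\delta_{\mathcal E}(c\eta^K)$, with a larger $C$, and the same follows for $\bar G$. For large $r$ we obtain
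$$\int\bar x\,d\mu\ge\theta(1/r)\,\mu\{\bar G\le1/r\}\ge\theta(1/r)\,\delta_{\mathcal E}(2^{-r}).$$
This contradicts $\bar x\in L_1$. So $\sigma=0$, and Theorem 2.2(d) applies. □

*Examples* 5.6. Each integrand below has $d=0$.

| $\phi(x)$ for $x>0$ | (1.2) holds exactly when |
|---|---|
| $-\log x$ | $\gamma\le1$ |
| $x\log x-(1+x)\log(1+x)$ | $\gamma\le1$ |
| $-x^\rho$, $0<\rho<1$ | $\gamma\le1/(1-\rho)$ |
| $1/x$ | $\gamma\le1/2$ |
| $-\log\log(3+x)$ | $\gamma\le1$ |

The last has $x(d-\phi'(x))\to0$, so it is covered by Corollary 5.1 but not by the criterion of Borwein and Lewis. By Theorem 3.5, each of the five fails to give attainment on $[0,1]^N$ for some qualified marginals of every nondecomposable family.
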